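# A Short Proof of Ergodicity for Sample Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for MCMC usually come from checking the hypotheses of a general theorem whose own proof is long. Zhu (2019) proved the ergodicity of Sample Adaptive MCMC (SA-MCMC) in this way. We give a direct proof. Suppose the proposal density is positive and finite wherever the target density π is positive, and does not depend on the order of the $N$ current points. We prove convergence in total variation to $\pi^{\otimes N}$ and the strong law of large numbers, both from $\pi^{\otimes N}$-almost every initial state. This contains Zhu's theorem. The main step is a single inequality: Doeblin's argument with an error term, averaged over the initial state. No convergence theorem for Markov chains is assumed.

## 1 Introduction

SA-MCMC keeps $N$ points, fits a proposal distribution to them, and substitutes a proposed point for at most one of them in each iteration. Its main guarantee is the ergodicity theorem of Zhu (2019, Theorem 1), for diagonal covariance proposals and $N\ge3$. The original proof constructs a product of boxes on which the transition density is bounded below. This requires estimates of sample means and variances in three separate cases for $N$. Both limit statements are then taken from the general theorem of Athreya et al. (1996).

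We remove both the construction and the general theorem. Write $\Pi=\pi^{\otimes N}$ and let $P$ be the transition kernel. Replacing the points in order shows that $P^N(s,dt)\ge r(s,t)\Pi(dt)$ for an explicit function $r>0$. If $r\ge\varepsilon$ everywhere, Doeblin's argument subtracts $\varepsilon\Pi$ from $P^N(s,\cdot)$ and gains a factor $1-\varepsilon$. We subtract $\varepsilon\Pi$ even when this lower bound fails. For the total variation distance $D_K$ at time $K$, averaged over $s\sim\Pi$, the result is

$$D_{K+N}\le(1-\varepsilon)D_K+2\varepsilon\,(\Pi\otimes\Pi)\{r<\varepsilon\}.$$

The error term is $o(\varepsilon)$ because $r>0$, and so $D_K\to0$.

**Related work.** The detailed balance identity and the idea of replacing the points in order both appear in Zhu (2019), and we reprove them. Given these two facts, one could avoid the boxes by quoting a different general theorem, such as that of Tierney (1994). This leaves the convergence proof inside the citation.

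The closest direct proofs of such general theorems that we know are the following.

- Kulik and Scheutzow (2015) construct a measurable maximal coupling, prove a recurrence lemma for two independent copies of the chain, and make repeated coupling attempts at stopping times.
- Forré (2026) starts, as we do, from the argument of Doeblin (1940) and a positive minorant density. He proves an overlap bound for initial laws with bounded density, and turns it into convergence by renormalization and contradiction. He then passes to other initial laws by Lebesgue decomposition and truncation. His criterion assumes that the singular part of $P^K(s,\cdot)$ vanishes in the limit, which would need a separate check for SA-MCMC.

These results cover more chains than ours, and include conditions for convergence from every initial state. For the theorem considered here, inequality (3) below replaces all of the steps just listed.

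A contraction with a small additive error is familiar from weak Poincaré inequalities (Röckner and Wang, 2001). In that $L^2$ setting, Andrieu et al. (2022) compare kernels by discarding the pairs of states where a lower bound is too small. We use the same device directly in total variation. Our deduction of the law of large numbers from Birkhoff's theorem is standard; see Asmussen and Glynn (2011) and Forré (2026) for this approach to MCMC.

## 2 Sample Adaptive MCMC

Let $\pi:\mathbb R^d\to[0,\infty)$ be a probability density and let $E=\{\pi>0\}$. A state is $s=(\theta_1,\dots,\theta_N)\in E^N$. The proposal $q(\theta\mid s)$ is a probability density in $\theta\in\mathbb R^d$, jointly measurable in $(\theta,s)$.

**Algorithm 1** One iteration of SA-MCMC from the state $s$

1. Draw $\theta_{N+1}\sim q(\cdot\mid s)$. If $\theta_{N+1}\notin E$, remain at $s$ and skip the other steps.
2. For $n\le N$, form $s_{-n}$ by putting $\theta_{N+1}$ in position $n$ of $s$. Set $s_{-(N+1)}=s$.
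3. For $n\le N+1$, compute $\lambda_n=q(\theta_n\mid s_{-n})/\pi(\theta_n)$.
4. Move to $s_{-n}$ with probability $\lambda_n/(\lambda_1+\dots+\lambda_{N+1})$.

The rejection in step 1 is the case $\lambda_{N+1}=\infty$. The normalizing constant of π cancels in step 4.

We write $S(k)=(\theta_1^{(k)},\dots,\theta_N^{(k)})$ for the chain and $\mathbb P_s$ for its law when $S(0)=s$. We also write $\nu(f)=\int f\,d\nu$ and $Pf(s)=\int f(t)P(s,dt)$. The distance to the target is

$$\Delta_K(s)=\sup_A\,\big|P^K(s,A)-\Pi(A)\big|.$$

The supremum over Borel sets can be restricted to a countable generating algebra, so $\Delta_K$ is measurable.

## 3 Theory

We make one assumption.

**(Q)** For all $\theta\in E$ and $s\in E^N$, the value $q(\theta\mid s)$ is positive, finite, and unchanged by permuting the points of $s$.

**Proposition 1.** *Under (Q), the kernel $P$ satisfies detailed balance with respect to Π, so Π is invariant. Moreover, there is a measurable $r:E^N\times E^N\to(0,\infty)$ such that $P^N(s,dt)\ge r(s,t)\Pi(dt)$ for every $s$.*

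**Theorem 1.** *Let $N\ge1$ and assume (Q). Let $h:E\to\mathbb R$ satisfy $\int|h(\theta)|\pi(\theta)\,d\theta<\infty$. Then, for Π-almost every $s$,*

$$\lim_{K\to\infty}\ \sup_A\,\big|P^K(s,A)-\Pi(A)\big|=0,\tag{1}$$

$$\mathbb P_s\left[\lim_{K\to\infty}\frac1{KN}\sum_{k=1}^K\sum_{n=1}^N h\big(\theta_n^{(k)}\big)=\int h(\theta)\pi(\theta)\,d\theta\right]=1.\tag{2}$$

In practice the proposal is fitted using the sample mean $\mu(s)$ and the sample covariance $\Sigma(s)$, and it may be undefined at degenerate states.

**Corollary 1.** *Let $V(s)=\operatorname{diag}\Sigma(s)$ with $N\ge2$, or let $V(s)=\Sigma(s)$ with $N\ge d+1$. Suppose the proposal has the form $q(\theta\mid\mu(s),V(s))$ and is positive and finite on $E$ whenever $V(s)$ is nonsingular. Then the conclusions of Theorem 1 hold.*

Zhu's theorem is the diagonal case with $N\ge3$, under two assumptions. His (A1) gives local positive lower bounds and finite upper bounds for π on its support. His (A2) gives such bounds for $q(\theta\mid\mu,\operatorname{diag}(\sigma^2))$ when $\theta-\mu$ is bounded and the $\sigma_j$ are bounded away from $0$ and $\infty$. Assumption (A2) implies the pointwise hypothesis of Corollary 1, so his theorem follows in full. The local bounds themselves are not needed.

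When the error term is zero, our inequality is Doeblin's, and it returns Zhu's uniform ergodicity bound. His total variation norm is $2\Delta_K$.

**Theorem 2** (Zhu, 2019). *Assume (Q), and suppose that $0<a\le q(\theta\mid s)/\pi(\theta)\le b<\infty$ on $E\times E^N$. Put $C=N!\,\big(a^2/((N+1)b)\big)^N$. Then $\Delta_K(s)\le(1-C)^{\lfloor K/N\rfloor}$ for all $s$ and $K$.*

## 4 Discussion

The proof uses only the symmetry and positivity of the substitution weights. It therefore treats all $N$ at once and handles diagonal and full covariance proposals alike. Like the original theorem, Theorem 1 allows a null set of exceptional initial states. Lemma 1 below also bounds the averaged distance at finite times, but a usable rate would require an estimate of how often $r$ is small.

## Appendix 1: Proof of detailed balance and positivity

*Proof of Proposition 1.* On $E$ we have $q(\theta_{N+1}\mid s)=\lambda_{N+1}\pi(\theta_{N+1})$. So for $n\le N$, the probability of proposing a point in $d\theta_{N+1}$ and substituting it for $\theta_n$ is

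$$w_n(s,\theta_{N+1})\,\pi(\theta_{N+1})\,d\theta_{N+1},\qquad w_n=\frac{\lambda_n\lambda_{N+1}}{\lambda_1+\dots+\lambda_{N+1}}>0.$$

By (Q), exchanging $\theta_n$ and $\theta_{N+1}$ exchanges $\lambda_n$ with $\lambda_{N+1}$ and fixes the other weights. The exchange therefore preserves the measure $w_n\,d\pi^{\otimes(N+1)}$, while it swaps the old state $s$ with the new state $s_{-n}$. Thus each $n$ contributes a symmetric measure to $\Pi(ds)P(s,dt)$. Rejections contribute a measure on the diagonal, which is also symmetric. This is detailed balance.

Keeping only the paths that replace point $n$ in iteration $n$, for $n=1,\dots,N$, gives $P^N(s,dt)\ge r(s,t)\Pi(dt)$ with

$$r(s,t)=\prod_{n=1}^N w_n\big((t_1,\dots,t_{n-1},\theta_n,\dots,\theta_N),\,t_n\big)>0.\qquad\square$$

## Appendix 2: Proof of ergodicity

We begin with the averaged form of Doeblin's argument.

**Lemma 1.** *Let $P$ be a Markov kernel on $E^N$ that leaves Π invariant, and suppose $P^N(s,dt)\ge r(s,t)\Pi(dt)$ for a measurable $r\ge0$. For $0<\varepsilon\le1$, put $\eta(\varepsilon)=(\Pi\otimes\Pi)\{r<\varepsilon\}$. Then*

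$$\Pi(\Delta_K)\le(1-\varepsilon)^{\lfloor K/N\rfloor}+2\eta(\varepsilon)\qquad\text{for all }K\ge0.$$

*Proof.* Let $B_s=\{t:r(s,t)<\varepsilon\}$. Outside $B_s$ we have $P^N(s,\cdot)\ge\varepsilon\Pi$, so

$$R_s=P^N(s,\cdot)-\varepsilon\Pi+\varepsilon\Pi(\,\cdot\cap B_s)$$

is a nonnegative measure. For a Borel set $A$, the function $f=P^K(\cdot,A)-\Pi(A)$ satisfies $\Pi(f)=0$ and $|f|\le\Delta_K\le1$. Also $P^Nf(s)=P^{K+N}(s,A)-\Pi(A)$. Hence

$$\begin{aligned}\big|P^{K+N}(s,A)-\Pi(A)\big|&=\big|R_s(f)-\varepsilon\Pi(f1_{B_s})\big|\\&\le R_s(\Delta_K)+\varepsilon\Pi(B_s)\\&\le P^N\Delta_K(s)-\varepsilon\Pi(\Delta_K)+2\varepsilon\Pi(B_s).\end{aligned}\tag{3}$$

Take the supremum over $A$ and integrate over $s\sim\Pi$. By invariance,

$$\Pi(\Delta_{K+N})\le(1-\varepsilon)\,\Pi(\Delta_K)+2\varepsilon\,\eta(\varepsilon).$$

The lemma follows by induction, starting from $\Pi(\Delta_K)\le1$ for $K<N$. $\square$

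*Proof of Theorem 1.* The sequence $\Delta_K(s)$ is nonincreasing, because $P^{K+1}(s,A)-\Pi(A)$ is the integral of $P(\cdot,A)\in[0,1]$ against $P^K(s,\cdot)-\Pi$. By Proposition 1 and Lemma 1, its limit $\Delta_\infty$ satisfies $\Pi(\Delta_\infty)\le2\eta(\varepsilon)$ for every $\varepsilon\in(0,1]$. Since $r>0$, we have $\eta(\varepsilon)\to0$ as $\varepsilon\downarrow0$. So $\Delta_\infty=0$ almost everywhere, which is (1).

For (2), let $I$ be a shift-invariant event of the path space, and put $u(s)=\mathbb P_s(I)$. Under any initial law, the Markov property gives

$$\mathbb P\big(I\mid S(0),\dots,S(K)\big)=u(S(K)).\tag{4}$$

In particular $u=P^Ku$ for every $K$, so (1) forces $u=\Pi(u)$ almost everywhere. Now start the chain from Π. The right side of (4) is then almost surely constant. Thus $I$ is independent of every initial segment of the path, hence of itself, and it has probability $0$ or $1$.

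The stationary chain is therefore ergodic. Apply Birkhoff's theorem, stated and proved in Appendix 4, to the Π-integrable function $g(s)=\frac1N\sum_n h(\theta_n)$. The event in (2) has probability one under $\int\mathbb P_s\,\Pi(ds)$, and so under $\mathbb P_s$ for Π-almost every $s$. $\square$

*Proof of Corollary 1.* In both cases $\det V(s)$ is a nonzero polynomial that is unchanged by permuting the points. Its zero set $Z$ is therefore Lebesgue-null and permutation invariant. Define the proposal to be standard normal when $s\in Z$. Then (Q) holds and Theorem 1 applies.

In the stationary chain, the current state and the proposed point have a joint Lebesgue density. So, almost surely, none of the candidates $s_{-1},\dots,s_{-(N+1)}$ lies in $Z$ in any iteration. Hence from Π-almost every initial state, the definition on $Z$ is almost surely never used. $\square$

## Appendix 3: Proof of uniform ergodicity

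*Proof of Theorem 2.* Here $w_n\ge a^2/((N+1)b)$. Summing over the $N!$ orders of replacement, as Zhu does, gives $P^N(s,\cdot)\ge C\Pi$. In the proof of Lemma 1, take $r\equiv C$ and $\varepsilon=C$. Then $B_s$ is empty and $R_s$ has mass $1-C$. The second line of (3) gives $\sup_s\Delta_{K+N}(s)\le(1-C)\sup_s\Delta_K(s)$, and the bound follows by induction. $\square$

## Appendix 4: Proof of Birkhoff's theorem

For completeness we include the classical short proof. It is based on Garsia (1965), in the form found in Katok and Hasselblatt (1995).

**Theorem** (Birkhoff). *Let $\{S(k)\}$ be a stationary sequence with marginal Π whose shift-invariant events all have probability $0$ or $1$. If $g$ is real-valued and $\Pi(|g|)<\infty$, then $\frac1K\sum_{k=1}^Kg(S(k))\to\Pi(g)$ almost surely.*

*Proof.* Fix $c>\Pi(g)$. Put $Y_k=g(S(k))-c$ and $M_K=\max_{1\le m\le K}(Y_1+\dots+Y_m)$. Then $M_{K+1}=Y_1+(M_K')^+$, where $M'_K$ is the same maximum for the shifted sequence. By stationarity,

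$$\mathbb EM_K\le\mathbb EM_{K+1}=\mathbb EY_1+\mathbb EM_K^+,\qquad\text{so}\qquad\mathbb EM_K^-\ge-\mathbb EY_1>0.$$

Since $M_K^-\le|Y_1|$, dominated convergence shows that the event $\{M_K\to\infty\}$ cannot have probability one. It is shift-invariant, so it has probability zero. The partial sums of the $Y_k$ are thus almost surely bounded above, which gives $\limsup_K\frac1K\sum_{k=1}^Kg(S(k))\le c$. Let $c\downarrow\Pi(g)$ along a sequence, and repeat with $-g$. $\square$
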